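\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\D{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Exact Delay Stability Region of a Three-Queue Max-Weight System, and a Golden-Ratio Moment Threshold for Single-Hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the second queue in the three-queue Max-Weight system of Markakis, Modiano, and Tsitsiklis is delay stable, that is, has finite expected length in steady state. The criterion holds at every positive rate vector in the stability region, for arbitrary mutually independent IID arrival streams with finite means. It confirms their conjecture that finite variance of the light-tailed streams suffices below their rate threshold. It also settles the threshold itself, where the answer depends on the distribution of the heavy-tailed stream. There, when the other two streams have finite variance, a finite moment of order $\varphi=(1+\sqrt5)/2$ is sufficient, one of order $3/2$ is necessary, and neither exponent can be improved.

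The same analysis gives two further results. (i) Consider any single-hop Max-Weight network with independent IID arrivals, rates in the interior of the capacity region, and finite arrival moments of order $\varphi$. A queue is delay stable if and only if it stays empty in the fluid model after a burst at any one heavy-tailed queue. This is false with any smaller exponent in place of $\varphi$. (ii) At the threshold of the three-queue system we find the exact tail asymptotics of the second queue, when the heavy tail is regularly varying with index in $(1,2)$ and the other streams have finite third moments.
\end{abstract}

\section{Introduction}

We study the following system, introduced in \cite{MMT12,MMT14}. In each time slot a scheduler serves either queues 1 and 2 together, or queue 3 alone. It uses the Max-Weight policy \cite{TE92}, which picks the option with the larger backlog. Queue 1 receives heavy-tailed traffic, meaning that its arrivals per slot have infinite variance. The question is whether queue 2 is {\bf delay stable}.

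Let $\lambda_i$ be the arrival rate at queue $i$, and put
\[
\delta=1+\lambda_1-\lambda_3-2\lambda_2 .
\]
Markakis, Modiano, and Tsitsiklis \cite{MMT12} proved that queue 2 is delay unstable if $\delta<0$. They proved that it is delay stable if $\delta>0$, provided that streams 2 and 3 have exponential moments and stream 1 has a moment of some order greater than one. They conjectured that finite variances could replace the exponential moments. Their results do not cover $\delta=0$. We remove the additional assumptions and decide the case $\delta=0$, where both outcomes turn out to be possible.

Later work treated general networks through fluid models. By \cite{MMT18}, a queue can be delay stable only if it stays empty in the fluid model after a burst at any one heavy-tailed queue. Sharifnassab and Tsitsiklis \cite{ST23} call this the \emph{zero fluid} condition. They showed that it is not sufficient, using an example with two streams whose tail indices are at most $3/2$. They also characterized \emph{robust} delay stability, which requires stability under all small perturbations of the rates and for all distributions with given tail exponents. When every tail index exceeds $3/2$, their criterion is a robust form of the zero fluid condition. Their theorem assumes moments of order greater than one, and counts a stream as light-tailed only if it has a moment of order greater than two. It does not decide what happens at a threshold. For instance, robust delay stability always fails at $\delta=0$, because nearby rates have $\delta<0$. Our results concern the given rates and distributions.

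At $\delta=0$, one large batch creates a long period during which queue 2 moves like a reflected random walk with no drift. This mechanism is known in other models. Blanchet and Murthy \cite{BM15} analyzed it in the half-loaded GI/GI/2 queue and found the order of the delay tail; the exponent $\alpha(\alpha-1)$ of our Theorem \ref{th:tail} already appears in their work. Related effects occur in the hybrid fluid queues of Zwart, Borst, and D\k{e}bicki \cite{ZBD05}. Our main external tool is the fluctuation bound for Max-Weight of Sharifnassab, Tsitsiklis, and Golestani \cite{STG20}.

Assuming mutually independent IID arrival streams, with positive rates inside the stability region, we obtain the following results.
\begin{enumerate}
\item[(i)] For the three-queue system we give a necessary and sufficient condition for delay stability of queue 2. It needs no assumption on the distributions beyond finite means (Theorem \ref{th:main}).
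\item[(ii)] For every single-hop network whose arrivals have finite moments of order $\varphi=(1+\sqrt5)/2$, we prove that the zero fluid condition is sufficient, and hence equivalent to delay stability. No smaller exponent has this property (Theorem \ref{th:net}).
\item[(iii)] For $\delta=0$, with streams 2 and 3 of finite variance, we show that the best sufficient moment of stream 1 has order $\varphi$ and the best necessary one has order $3/2$ (Corollary \ref{cor}).
\item[(iv)] For $\delta=0$ we find the exact tail asymptotics of queue 2, including the constant. Here stream 1 is regularly varying with index in $(1,2)$, and the other streams have finite third moments (Theorem \ref{th:tail}).
\end{enumerate}

Section 2 sets up the model and states the first two theorems. Section 3 contains the instability arguments and Section 4 the stability arguments. Section 5 examines the case $\delta=0$ more closely, and Section 6 describes what remains open.

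\section{Model and Definitions}

We write $[x]^+=\max\{x,0\}$, applied componentwise to vectors. The Euclidean norm is $\|\cdot\|$, the $i$th unit vector is $e_i$, and $\D=\{1,2,4,8,\dots\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Single-hop networks and the Max-Weight policy}

A network has $d$ queues and a finite set $\mathcal S\subset\mathbb Z_+^d$ of schedules. The set $\mathcal S$ is closed under replacing coordinates by zero. Queue lengths obey
\[
Q(t+1)=[Q(t)-S(t)]^++A(t),\qquad S(t)\in\arg\max_{S\in\mathcal S}\langle Q(t),S\rangle .
\]
Ties are broken by a fixed, possibly randomized, rule that depends only on $Q(t)$.

The arrivals $A_i(t)\in\mathbb Z_+$ are independent over $i$ and $t$. Each $A_i(t)$ is distributed as a random variable $A_i$ with finite mean $\lambda_i$. We always assume that $\lambda$ lies in the interior of the convex hull of $\mathcal S$, which we call the {\bf stability region}. We fix $\rho>0$ such that this convex hull contains the closed ball of radius $\rho$ around $\lambda$.

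Stream $i$ is {\bf heavy-tailed} if $\E[A_i^2]=\infty$, and {\bf light-tailed} otherwise. The set of heavy-tailed streams is $H$.

\subsection{Fluid trajectories and fluctuations}

For $z\in\mathbb R_+^d$, the fluid trajectory $q(\cdot\,;z)$ is the unique nonnegative solution of
\[
\dot q\in\lambda-\operatorname{conv}\Big(\arg\max_{S\in\mathcal S}\langle q,S\rangle\Big),\qquad q(0)=z;
\]
see \cite[Section 4.1]{ST23}. It satisfies $q(at;az)=a\,q(t;z)$ for $a>0$, and
\begin{equation}\label{fluid}
\|q(t;z)-q(t;z')\|\le\|z-z'\|,\qquad \|q(t;z)\|\le[\,\|z\|-\rho t\,]^+ .
\end{equation}
These standard inequalities follow from $\langle q-q',\dot q-\dot q'\rangle\le0$ and $\langle q,\dot q\rangle\le-\rho\|q\|$. We abbreviate $q^h(u)=q(u;e_h)$.

For integers $s\le t$, the fluctuation of the arrivals in slots $s,\dots,t-1$ is
\[
F(s,t)=\max_{s\le r\le r'\le t}\Big\|\sum_{\tau=r}^{r'-1}(A(\tau)-\lambda)\Big\| .
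\]
We define arrivals for negative times as well, and put $F_n=F(-n,0)$.

\begin{lemma}[{\cite[Theorem 2]{STG20}}]\label{lem:sens}
There is a constant $C_0\ge1$, depending only on $\mathcal S$ and $\lambda$, such that on every sample path, and for any resolution of ties,
\[
\|Q(t)-q(t-s;Q(s))\|\le C_0\big(1+F(s,t)\big),\qquad s\le t .
\]
\end{lemma}

Combining this with \eqref{fluid} and scaling, we see that if $Q(s)=z+be_h$ with $z\ge0$ and $b>0$, then
\begin{equation}\label{response}
\big\|Q(t)-b\,q^h((t-s)/b)\big\|\le\|z\|+C_0\big(1+F(s,t)\big),\qquad s\le t .
\end{equation}

We measure the typical size of the fluctuations by
\[
K_i(n)=\E\Big|\sum_{t=0}^{n-1}(A_i(t)-\lambda_i)\Big|,\qquad K(n)=\sum_{i=1}^dK_i(n).
\]

\begin{lemma}[Standard facts on random walks]\label{lem:rw}
\leavevmode
\begin{enumerate}
\item[(a)] $K_i$ is nondecreasing and subadditive, and $K_i(n)=o(n)$.
\item[(b)] If $\E[A_i^p]<\infty$ with $1\le p\le2$, then $K_i(n)\le Cn^{1/p}$. If $A_i$ is not constant, then $K_i(n)\ge c\sqrt n$.
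\item[(c)] $\E[F_n]\le8K(n)$.
\item[(d)] Let a random walk have integrable increments $\xi$ with negative mean. Its supremum is finite almost surely. For $p>0$, the supremum has a finite $p$th moment if $\E[([\xi]^+)^{p+1}]<\infty$. It has a finite exponential moment if $[\xi]^+$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Jensen's inequality, the triangle inequality, and the $L^1$ law of large numbers. The upper bound in (b) follows from the inequality of von Bahr and Esseen \cite{vBE65}. For the lower bound, the Marcinkiewicz--Zygmund and Cauchy--Schwarz inequalities give
\[
K_i(n)\ge c\,\E\Big[\Big(\sum_{t=0}^{n-1}(A_i(t)-\lambda_i)^2\Big)^{1/2}\Big]\ge c\sqrt n\,\E|A_i-\lambda_i| .
\]
For (c), symmetrization and L\'evy's inequality bound the expected maximum absolute partial sum in coordinate $i$ by $4K_i(n)$. The variable $F_n$ is at most twice the sum of these maxima. The moment bound in (d) is the Kiefer--Wolfowitz theorem \cite[Theorem X.2.1]{A03}, and the exponential bound follows from Chernoff's inequality.
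\end{proof}

\subsection{The three-queue system}

Here $\mathcal S$ consists of $(1,1,0)$, $(0,0,1)$, and the vectors obtained from them by zeroing coordinates. The stability region is the set of positive $\lambda$ with $\max\{\lambda_1,\lambda_2\}+\lambda_3<1$. Let
\[
J=Q_1+Q_2-Q_3 .
\]
The scheduler uses $(1,1,0)$ if $J>0$, uses $(0,0,1)$ if $J<0$, and tosses a fair coin if $J=0$. In the empty state the choice has no effect, and we declare it to be $(1,1,0)$. This is the system of \cite{MMT12}, except that we do not prescribe which streams are heavy-tailed.

\begin{lemma}[Fluid trajectories]\label{lem:traj}
The functions $q^2_2$ and $q^3_2$ are not identically zero. If $\delta<0$, neither is $q^1_2$. If $\delta=0$, then $\lambda_2>\lambda_1$ and, with
\[
u_1=\frac1{1+\lambda_3-\lambda_1},\qquad \ell=\frac{\lambda_3u_1}{\lambda_2-\lambda_1},\qquad u_2=u_1+\ell,
\]
we have
\[
q^1(u)=\begin{cases}
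(1-(1-\lambda_1)u,\ 0,\ \lambda_3u),&0\le u\le u_1,\\
(\lambda_2-\lambda_1)[u_2-u]^+\,(1,0,1),&u\ge u_1 .
\end{cases}
\]
\end{lemma}

\begin{proof}
We have $q^2_2(0)=1$, and $q^3_2(u)=\lambda_2u$ for small $u$. For any $\delta$, the first formula for $q^1$ corresponds to the service rates $(1,\lambda_2,0)$. These are a mixture of $(1,1,0)$ and $(1,0,0)$, which both have maximal weight until time $u_1$. At that time $q^1=\lambda_3u_1(1,0,1)$.

Suppose $\delta\le0$. After $u_1$, use the rates $(\mu,\mu,1-\mu)$ with $\mu=(1+\lambda_1+\lambda_2-\lambda_3)/3\in(0,1)$. They preserve $q_1+q_2=q_3$ and give $\dot q_2=-\delta/3\ge0$. They therefore describe the trajectory as long as $q_1>0$. If $\delta=0$, then $\mu=\lambda_2$, and both $q_1$ and $q_3$ decrease at rate $\lambda_2-\lambda_1=1-\lambda_2-\lambda_3>0$.
\end{proof}

We will also need some sample path relations. Define
\[
Y=3Q_2-J=2Q_2+Q_3-Q_1,\qquad X(t)=2A_2(t)+A_3(t)-A_1(t)-1,
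\]
so that $\E[X(t)]=-\delta$. The function $Y$ is one of the two linear pieces of the Lyapunov function in \cite{MMT12}. Let $I_i(t)=S_i(t)1_{\{Q_i(t)=0\}}$ indicate an unused service opportunity, and let
\[
T=\min\{t\ge0:J(t)\le0\}.
\]
Finally, let $\hat Q_i$ be the length of an initially empty queue that receives stream $i$ and is served in every slot. Thus $\hat Q_i(t+1)=[\hat Q_i(t)-1]^++A_i(t)$, and
\begin{equation}\label{lindley}
\hat Q_i(t)\le1+\max_{0\le r\le t}\sum_{\tau=r}^{t-1}(A_i(\tau)-1).
\end{equation}
By Lemma \ref{lem:rw}(d), the family $\{\hat Q_i(t)\}_{t\ge0}$ is tight. Its means are bounded if stream $i$ is light-tailed.

\begin{lemma}[Sample path relations]\label{lem:path}
\leavevmode
\begin{enumerate}
\item[(a)] $Y(t+1)-Y(t)=X(t)+2I_2(t)-I_1(t)$. If $I_2(t)=1$, then $Y(t)\le0$.
\item[(b)] If $0\le r\le t$ and queue $i$ is scheduled in all slots strictly between $r$ and $t$, then $Q_i(t)\le Q_i(r)+\hat Q_i(t)$.
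\item[(c)] If $J(0)\ge0$, then $J(t)\ge-2-\hat Q_3(t)$ for all $t\ge0$.
\item[(d)] $J(t)\le1+\hat Q_1(t)+\hat Q_2(t)$ for all $t\ge T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Queue 3 is never scheduled while empty, and $2S_2+S_3-S_1=1$ in every slot. This gives the identity. If $I_2(t)=1$, then $Q_2(t)=0$ and $J(t)\ge0$.

(b) We have $Q_i(r+1)\le Q_i(r)+A_i(r)\le Q_i(r)+\hat Q_i(r+1)$. Afterwards $Q_i$ and $\hat Q_i$ obey the same recursion, which preserves the inequality.

(c) Put $U=-J-2$. If $J(t)<0$, then $U(t+1)\le U(t)-1+A_3(t)$. Otherwise $U(t+1)\le A_3(t)$. Induction gives $U\le\hat Q_3$.

(d) Let $r$ be the last time up to $t$ with $J(r)\le0$. Apply (b) to queues 1 and 2, and note that $Q_3(t)\ge Q_3(r)-1$.
\end{proof}

\subsection{Steady state}

In any network, Lemmas \ref{lem:sens} and \ref{lem:rw} give
\[
\E\big[\|Q(n)\|\ \big|\ Q(0)=z\big]\le[\,\|z\|-\rho n\,]^++C_0(1+8K(n)).
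\]
The last term is $o(n)$. Foster's criterion, applied to the $n$-step chain for a large $n$, shows that a stationary distribution exists. We fix any one, call it $\pi$, and let $Q$ have law $\pi$.

In the three-queue system $\P(A(t)=0)>0$, since each $\lambda_i<1$. The empty state can therefore be reached from every state, and it has period one. Hence $\pi$ is unique, $\pi(0)>0$, and the chain started empty converges in distribution to $\pi$.

We will often use the stationary process indexed by $t\in\mathbb Z$. For a given stream $h$ and $j\ge1$, we then write
\begin{equation}\label{split}
Q(-j+1)=Z_j+A_h(-j)e_h,\qquad Z_j=[Q(-j)-S(-j)]^++\sum_{i\ne h}A_i(-j)e_i .
\end{equation}
The vector $Z_j$, the variable $A_h(-j)$, and the arrivals after slot $-j$ are mutually independent. The law of $Z_j$ does not depend on $j$.

\subsection{Delay stability}

\begin{definition}
Queue $m$ is {\bf delay stable} if $\E[Q_m]<\infty$. It satisfies the {\bf zero fluid condition} if $q^h_m(u)=0$ for all $u\ge0$ and all $h\in H$.
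\end{definition}

In \cite{MMT12}, delay stability means that the expected steady-state delay under First Come, First Served is finite. Lemma 2 of that paper shows that the two definitions agree in its setting.

\begin{theorem}\label{th:main}
Consider the three-queue system with arbitrary arrival distributions and $\lambda$ in the stability region. Queue 2 is delay stable if and only if $\E[A_2^2]+\E[A_3^2]<\infty$ and one of the following holds:
\begin{enumerate}
\item[(a)] $\delta>0$;
\item[(b)] $\delta=0$ and
\begin{equation}\label{crit}
\E[A_1K_1(A_1)]=\sum_{b\ge1}b\,K_1(b)\,\P(A_1=b)<\infty;
\end{equation}
\item[(c)] $\delta<0$ and $\E[A_1^2]<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:net}
Consider any network as in Section 2.1, and suppose that $\E[A_i^\varphi]<\infty$ for all $i$, where $\varphi=(1+\sqrt5)/2$. Then a queue is delay stable if and only if it satisfies the zero fluid condition. The statement becomes false if $\varphi$ is replaced by any smaller exponent.
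\end{theorem}

Both theorems are assembled at the end of Section 4.

\section{Delay Instability Region}

We first record that the zero fluid condition is necessary. This result is due to Markakis, Modiano, and Tsitsiklis \cite{MMT18}. We include a short proof to make clear that it needs only finite means.

\begin{proposition}\label{pr:zf}
In any network as in Section 2.1, a queue that violates the zero fluid condition is delay unstable.
\end{proposition}

\begin{proof}
Let $h\in H$ and $q^h_m\not\equiv0$. By continuity, there are $0<v_1<v_2$ and $a\in(0,1/2)$ with $q^h_m\ge2a$ on $[v_1,v_2]$. Consider the stationary process and fix a large $n$. For $j\ge1$, let $E_j$ be the event that
\[
n\le A_h(-j)<2n,\qquad \frac{j-1}{A_h(-j)}\in[v_1,v_2],\qquad \|Z_j\|+C_0\big(1+F(-j+1,0)\big)\le an .
\]
On $E_j$ we have $Q_m(0)\ge an$, by \eqref{response}. The third requirement forces $A_h(-j')\le\lambda_h+n/2<n$ for $1\le j'<j$, so the events $E_j$ are disjoint.

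The third requirement is independent of $A_h(-j)$. By Lemma \ref{lem:rw}(a,c), it has probability at least $1/2$ for all $j\le2v_2n+1$ once $n$ is large. Each value of $A_h(-j)$ in $[n,2n)$ meets the second requirement for at least $(v_2-v_1)n-1$ indices $j$. Thus, for large $n$,
\[
\P(Q_m\ge an)\ge c\,n\,\P(n\le A_h<2n).
\]
Multiply by $n$ and sum over large $n\in\D$. The left side sums to at most $2\E[Q_m]/a$. The right side diverges because $\E[A_h^2]=\infty$.
\end{proof}

When $\delta=0$, queue 2 can be delay unstable even though it satisfies the zero fluid condition.

\begin{proposition}\label{pr:low}
In the three-queue system, suppose that $\delta=0$, that $\E[A_3^2]<\infty$, and that \eqref{crit} fails. Then queue 2 is delay unstable.
\end{proposition}

Informally, the reason is the following. After queue 1 receives $b$ packets, the two schedules eventually reach equal weight, and they stay balanced for a time of order $b$. During this time $3Q_2$ is usually close to $Y$, which dominates a centered random walk. Queue 2 therefore accumulates an area of order at least $bK_1(b)$. The next lemma locates the start of this period.

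\begin{lemma}\label{lem:T}
Let $\delta=0$ and $Q(0)=z+be_1$, with $z$ fixed. As $b\to\infty$, we have in probability
\[
\max_{0\le t\le\Lambda b}\|Q(t)/b-q^1(t/b)\|\to0\quad\text{for every }\Lambda>0,\qquad T/b\to u_1 .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{response} and Lemma \ref{lem:rw}(a,c). Fix a small $\epsilon>0$. Since $q^1_1+q^1_2-q^1_3=1-u/u_1$ on $[0,u_1]$, we get $\P(T\le(u_1-\epsilon)b)\to0$.

Now let $t=\lceil(u_1+\epsilon)b\rceil$. On $\{T>t\}$, queue 3 has not been served by time $t$, so $Q_3(t)/b$ is at least $b^{-1}\sum_{\tau=0}^{t-1}A_3(\tau)$. This last quantity tends to $\lambda_3(u_1+\epsilon)$, whereas $q^1_3\le\lambda_3u_1$ everywhere. The first claim then gives $\P(T>t)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:low}]
{\bf Step 1: reduction to $Y$.} Start the system empty. Lemma \ref{lem:path}(c), the bound \eqref{lindley}, and Fatou's lemma give $\E_\pi[-J]^+<\infty$. Since $[Y]^+\le3Q_2+[-J]^+$, it suffices to prove $\E_\pi[Y]^+=\infty$.

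\medskip\noindent{\bf Step 2: the area generated by one large batch.} Start from $be_1$. Let $R(b)$ be the expected sum of $[Y(t)]^+$ before the system first empties. Put $a=\lambda_3u_1/2$ and
\[
G=\{T<\infty,\ Q_1(t)>ab\text{ for all }0\le t\le T\}.
\]
This event is determined at time $T$. By Lemmas \ref{lem:traj} and \ref{lem:T}, $\P(G)\ge1/2$ for large $b$.

On $G$, queue 1 is nonempty through time $T+\lfloor ab\rfloor$. Over that period the system does not empty, and $I_1=0$. Moreover, $Y(T)=3Q_2(T)-J(T)\ge0$. Lemma \ref{lem:path}(a) gives, on $G$,
\[
Y(T+n)\ge\sum_{t=T}^{T+n-1}X(t),\qquad 0\le n\le ab .
\]
By the strong Markov property, conditionally on $G$ the sum has the law of $X(0)+\dots+X(n-1)$. This law has mean zero, so its expected positive part is half its expected absolute value. Conditioning on stream 1 and using Jensen's inequality, the expected absolute value is at least $K_1(n)$. For large $b$ we obtain
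\[
R(b)\ge\frac14\sum_{0\le n\le ab}K_1(n)\ge c\,bK_1(b).
\]
The last step uses $K_1(b)\le\lceil2/a\rceil K_1(n)$ for $n\ge ab/2$, which follows from Lemma \ref{lem:rw}(a).

\medskip\noindent{\bf Step 3: averaging over batch sizes.} As in \cite{MMT12}, we use regeneration at the empty state. Keeping only the cycles whose first arrival vector has the form $(b,0,0)$ gives
\[
\E_\pi[Y]^+\ge\pi(0)\,\P(A_2=0)\,\P(A_3=0)\sum_{b\ge1}\P(A_1=b)R(b)=\infty. \qedhere
\]
\end{proof}

\section{Delay Stability Region}

We begin with the case $\delta>0$. For $p=1$, the next result proves the delay stability conjectured in \cite[Section 4]{MMT12}.

\begin{proposition}\label{pr:sub}
In the three-queue system, suppose that $\delta>0$. If $p>0$ and $\E[A_2^{p+1}]+\E[A_3^{p+1}]<\infty$, then $\E[Q_2^p]<\infty$. If $A_2$ and $A_3$ have finite exponential moments, then so does $Q_2$. Only a finite mean is required of $A_1$.
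\end{proposition}

The idea is that stream 1 enters $Y$ with a negative sign. We may therefore truncate it when bounding $Q_2$ from above.

\begin{proof}
Start the system empty and fix $t\ge1$. Let $\sigma$ be the last slot before $t$ with $I_2(\sigma)=1$; slot 0 is such a slot. Let $r$ be the last slot strictly between $\sigma$ and $t$ in which queue 3 is scheduled, or $r=\sigma$ if there is none. Then
\[
3Q_2(r)\le2+\sum_{\tau=\sigma}^{r-1}X(\tau).
\]
Indeed, if $r=\sigma$, the left side is zero. Otherwise $J(r)\le0$, so $3Q_2(r)\le Y(r)$, and Lemma \ref{lem:path}(a) applies.

Queue 2 has no departure in slot $r$, and has one departure in each later slot before $t$. Hence
\[
3Q_2(t)\le5+\sum_{\tau=\sigma}^{r-1}X(\tau)+3\sum_{\tau=r}^{t-1}(A_2(\tau)-1).
\]
For an integer $M$, define
\[
X'=2A_2+A_3-\min\{A_1,M\}-1,\qquad X''=A_2-A_3+\min\{A_1,M\}-2 .
\]
Since $\delta>0$, we can choose $M$ with $\E[X']<0$. Also $\E[X'']\le\lambda_1+\lambda_2-2<0$. Because $X\le X'$ and $X'+X''=3(A_2-1)$,
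\[
3Q_2(t)\le5+\max_{0\le s\le t}\sum_{\tau=s}^{t-1}X'(\tau)+\max_{0\le s\le t}\sum_{\tau=s}^{t-1}X''(\tau).
\]
By time reversal, each maximum is stochastically dominated by the supremum of a random walk with negative drift. The increments of both walks are at most $2A_2+A_3+M$. Lemma \ref{lem:rw}(d) bounds the relevant moments of $Q_2(t)$ uniformly in $t$, and Fatou's lemma transfers the bounds to $\pi$.
\end{proof}

At $\delta=0$ there is no negative drift to exploit. We treat this case through a result that holds in every network.

\begin{proposition}\label{pr:up}
In any network as in Section 2.1, suppose that queue $m$ satisfies the zero fluid condition and that $\E[A_hK(A_h)]<\infty$ for all $h\in H$. Then queue $m$ is delay stable.
\end{proposition}

Here is an outline of the argument. Looking back from time 0, we find the longest time scale $N$ on which the arrivals deviate noticeably from their mean. The network has essentially forgotten what happened before that scale. The deviation is usually caused by one batch of size comparable to $N$. If that batch belongs to a heavy-tailed stream, the zero fluid condition removes it from the bound on $Q_m(0)$. What remains is a fluctuation that is independent of the batch. The next lemma makes this precise.

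\begin{lemma}\label{lem:key}
Suppose that queue $m$ satisfies the zero fluid condition, and that all $A_i$ have a finite moment of some order $p\in(1,2]$. Consider the stationary process. There are constants $\theta\in(0,1)$ and $C$, and a random variable $N\in\D$, with the following properties. Writing
\[
B_{n,i}=\Big\{\max_{1\le j\le n}A_i(-j)>\theta n\Big\},
\]
we have, for all $n\in\D$:
\begin{enumerate}
\item[(a)] $Q_m(0)\le\rho N$ almost surely;
\item[(b)] $\P(Q_m(0)>x,\ N=n,\ B_{n,h})\le n\,\P(A_h>\theta n)\,\P\big(C(1+F_{2n})>x\big)$ for $h\in H$ and $x\ge0$;
\item[(c)] $\P(N=n,\text{ and no }B_{n,i}\text{ occurs})\le Cn^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=\min\{1/2,\rho/(4C_0)\}$ and
\[
N=\max\{n\in\D:1+F_n>\eta n\}.
\]
The set contains 1, and it is almost surely finite by the strong law of large numbers. Fix an integer $k$ with $k(1-1/p)\ge2$, and let $\theta=\eta/(16kd)$.

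\medskip\noindent{\bf Step 1: the remote past is forgotten.} Let $n\in\D$ with $n\ge N$. Then $C_0(1+F_{2n})\le\rho n/2$. Suppose that $\|Q(-2n)\|\le\rho n$. By \eqref{fluid}, the fluid trajectory started at $Q(-2n)$ is zero after $n$ time units. Lemma \ref{lem:sens} then gives
\begin{equation}\label{forget}
\|Q(t)\|\le C_0\big(1+F(-2n,t)\big)\le\rho n/2,\qquad -n\le t\le0 .
\end{equation}
Taking $t=-n$ shows that the supposition also holds with $n/2$ in place of $n$.

By stationarity, $\P(\|Q(-2n)\|\le\rho n)\to1$. So, almost surely, the supposition holds for infinitely many $n\in\D$. Downward induction proves \eqref{forget} for $n=N$. In particular, (a) holds.

\medskip\noindent{\bf Step 2: removing one batch.} Fix $h\in H$ and $1\le j\le n$, and suppose that $N=n$ and $A_h(-j)>\theta n$. Apply \eqref{response} to the decomposition \eqref{split}, using $q^h_m\equiv0$, and bound $\|Q(-j)\|$ by \eqref{forget}. This yields $Q_m(0)\le W$, where
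\[
W=C_0\big(2+F(-2n,-j)+F(-j+1,0)\big)+\sum_{i\ne h}A_i(-j).
\]
For fixed $n,j,h$, the variable $W$ is a function of arrivals other than $A_h(-j)$. It is therefore independent of $A_h(-j)$. Moreover, $W\le C(1+F_{2n})$ on every sample path. Hence
\[
\P(Q_m(0)>x,\ N=n,\ A_h(-j)>\theta n)\le\P(A_h>\theta n)\,\P\big(C(1+F_{2n})>x\big).
\]
Summing over $j$ proves (b).

\medskip\noindent{\bf Step 3: deviations without a large batch.} We use the stopping time argument behind the inequality of Hoffmann-J{\o}rgensen \cite{HJ74}. It suffices to consider large $n$. Put $y=\eta n/(8k)$, and consider the random walk formed by the centered arrival vectors from slot $-n$ onward. Let $\tau_0=0$. Let $\tau_{r+1}$ be the first time after $\tau_r$ at which the walk is more than $y$ away from its position at $\tau_r$.

If no $B_{n,i}$ occurs, each of the first $n$ increments has norm at most $d\theta n+\|\lambda\|\le y$. If in addition $\tau_k>n$, the walk stays within $2ky$ of the origin for $n$ steps. Then $1+F_n\le1+\eta n/2\le\eta n$, so $N\ne n$. By the strong Markov property and Lemma \ref{lem:rw}(b,c), the probability in (c) is thus at most
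\[
\P(\tau_k\le n)\le\P(F_n>y)^k\le\big(8K(n)/y\big)^k\le Cn^{-k(1-1/p)}\le Cn^{-2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:up}]
By the lower bound in Lemma \ref{lem:rw}(b), the hypothesis gives $\E[A_h^{3/2}]<\infty$ for $h\in H$. The other streams have finite variance, so Lemma \ref{lem:key} applies.

Split $\E[Q_m(0)]$ according to the value $n$ of $N$. Where $B_{n,h}$ occurs for some $h\in H$, integrate part (b) over $x$. Elsewhere use parts (a) and (c). We obtain
\[
\E[Q_m]\le C\sum_{n\in\D}\Big(\sum_{h\in H}n\big(1+K(2n)\big)\P(A_h>\theta n)+\sum_{i\notin H}n^2\,\P(A_i>\theta n)+\frac1n\Big).
\]
For every integer $b\ge1$, Lemma \ref{lem:rw}(a) and summation of geometric series give
\[
\sum_{n\in\D:\ \theta n<b}n\big(1+K(2n)\big)\le\frac{2b}\theta\big(1+\lceil2/\theta\rceil K(b)\big),\qquad
\sum_{n\in\D:\ \theta n<b}n^2\le\frac{2b^2}{\theta^2}.
\]
Consequently,
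\[
\E[Q_m]\le C\Big(1+\sum_{h\in H}\E[A_hK(A_h)]+\sum_{i\notin H}\E[A_i^2]\Big)<\infty. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that queue 2 is delay stable. By Proposition \ref{pr:zf} and Lemma \ref{lem:traj}, streams 2 and 3 are light-tailed, and so is stream 1 if $\delta<0$. If $\delta=0$, Proposition \ref{pr:low} gives \eqref{crit}.

Conversely, suppose that streams 2 and 3 are light-tailed. Case (a) is Proposition \ref{pr:sub} with $p=1$. In case (c), $H$ is empty and Proposition \ref{pr:up} applies. In case (b), $H\subset\{1\}$, and the zero fluid condition holds by Lemma \ref{lem:traj}. The integer variable $A_1$ has its mean in $(0,1)$, so it is not constant. Lemma \ref{lem:rw}(b) then gives $K\le CK_1$. Thus \eqref{crit} implies the remaining hypothesis of Proposition \ref{pr:up}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:net}]
Necessity is Proposition \ref{pr:zf}. For sufficiency, Lemma \ref{lem:rw}(b) gives $K(n)\le Cn^{1/\varphi}$. Since $1+1/\varphi=\varphi$, we have $\E[A_hK(A_h)]\le C\,\E[A_h^\varphi]<\infty$, and Proposition \ref{pr:up} applies.

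For sharpness, take the three-queue system with $\lambda=(1/4,1/2,1/4)$, so that $\delta=0$. Let streams 2 and 3 be Bernoulli, and let $\P(A_1>x)\sim cx^{-\varphi}$. All moments of order less than $\varphi$ are finite, and queue 2 satisfies the zero fluid condition. The stable limit theorem and Fatou's lemma give $K_1(n)\ge cn^{1/\varphi}$. Hence $\E[A_1K_1(A_1)]\ge c\,\E[A_1^\varphi]=\infty$, and queue 2 is delay unstable.
\end{proof}

\section{The Boundary between the Two Regions}

This section concerns the three-queue system with $\delta=0$. We first compare \eqref{crit} with moment conditions.

\begin{corollary}\label{cor}
Fix $\lambda$ in the stability region with $\delta=0$, and let streams 2 and 3 be light-tailed.
\begin{enumerate}
\item[(a)] If $\E[A_1^\varphi]<\infty$, queue 2 is delay stable. If $\E[A_1^{3/2}]=\infty$, it is delay unstable.
\item[(b)] If $\P(A_1>x)\sim cx^{-\alpha}$ with $1<\alpha<2$, queue 2 is delay stable if and only if $\alpha>\varphi$.
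\item[(c)] There is a distribution of $A_1$ with mean $\lambda_1$ such that $\E[A_1^p]=\infty$ for all $p>3/2$ and queue 2 is delay stable.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{th:main} and Lemma \ref{lem:rw}(b). It covers the case $\alpha>\varphi$ of (b). If $\alpha\le\varphi$, the stable limit theorem gives $K_1(n)\ge cn^{1/\alpha}$. Then \eqref{crit} fails, because $1+1/\alpha\ge\alpha$.

For (c), let $b_0=2$ and $b_k=2^{b_{k-1}}$. Set $\P(A_1=b_k)=a\,b_k^{-3/2}b_{k-1}^{-2}$ for $k\ge1$. For small $a>0$, the remaining mass can be placed on $\{0,1\}$ so that the mean is $\lambda_1$. Since $b_{k-1}=\log_2b_k$, every moment of order greater than $3/2$ is infinite. Splitting each arrival according to whether it is at least $b_k$ gives
\[
K_1(b_k)\le\sqrt{b_k}\,b_{k-1}+2b_k\,\E\big[A_11_{\{A_1\ge b_k\}}\big]\le C\sqrt{b_k}\,b_{k-1}.
\]
The term of \eqref{crit} indexed by $b_k$ is therefore at most $C/b_{k-1}$, which is summable.
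\end{proof}

Parts (b) and (c) show that knowing which moments are finite does not decide delay stability on the boundary. The distribution in (c) has fewer finite moments than a power law with $\alpha=1.6$, yet only the power law makes queue 2 delay unstable.

For regularly varying traffic we can identify the tail of $Q_2$. Write $\Psi(y)=\P(A_1>y)$.

\begin{theorem}\label{th:tail}
In the three-queue system, suppose that $\delta=0$, that $\Psi$ is regularly varying with index $-\alpha$ for some $\alpha\in(1,2)$, and that $\E[A_2^3]+\E[A_3^3]<\infty$. Let $\nu=\nu(x)=1/\Psi(3x)$. Then, as $x\to\infty$,
\[
\P(Q_2>x)\sim\Big(\frac{\ell}{\alpha-1}\Big)^{\alpha}\,\frac{\Gamma(2-\alpha)^{\alpha-1}\,\Gamma\big(1+\alpha(\alpha-1)\big)}{\Gamma(\alpha)}\ \nu\,\Psi(\nu),
\]
where $\ell=\lambda_3/\big((1+\lambda_3-\lambda_1)(\lambda_2-\lambda_1)\big)$. In particular, the tail of $Q_2$ is regularly varying with index $-\alpha(\alpha-1)$.
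\end{theorem}

Informally, the random walk that drives $3Q_2$ needs about $\nu$ slots to reach $3x$. A balanced period of that length requires a batch of size of order $\nu$ within the last $O(\nu)$ slots. Such a batch is present with probability of order $\nu\Psi(\nu)$.

\begin{proof}
Put $w=\nu\Psi(\nu)$. As functions of $x$, $\nu$ and $w$ are regularly varying with indices $\alpha$ and $-\alpha(\alpha-1)$. Hence $x=o(\nu)$, $\sqrt\nu=o(x)$, $w\to0$, and $x^{-2}=o(w)$. We use Karamata's theorem and Potter's bounds \cite{BGT87} for truncated moments and dyadic sums.

\medskip\noindent{\bf Step 1: the driving random walk.} We first note that
\begin{equation}\label{Ftail}
\P(F_n>y)\le Cn\Psi(y),\qquad n\ge1,\ y\ge1 .
\end{equation}
To see this, split $A_1$ into $A_11_{\{A_1\le y\}}$ and $A_11_{\{A_1>y\}}$, and center both parts. Apply Kolmogorov's inequality to the first part and to streams 2 and 3. Apply Doob's $L^1$ maximal inequality to the second part. The resulting bound is
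\[
Cn\Big(y^{-2}\big(1+\E[A_1^21_{\{A_1\le y\}}]\big)+y^{-1}\E[A_11_{\{A_1>y\}}]\Big),
\]
which is at most $Cn\Psi(y)$ by Karamata's theorem.

Next, $X(t)$ has mean zero and $\nu\Psi(3xy)\to y^{-\alpha}$. The contributions of streams 2 and 3 are negligible because $\sqrt\nu=o(x)$. By the stable functional limit theorem \cite[Section 4.5]{W02}, the process
\[
u\mapsto\frac1{3x}\sum_{t=0}^{\lfloor u\nu\rfloor-1}X(t)
\]
converges in the Skorokhod $J_1$ topology to a centered $\alpha$-stable L\'evy process $L$ with no positive jumps. For $s\ge0$,
\[
\log\E[e^{sL(1)}]=\int_0^\infty(e^{-sy}-1+sy)\,\alpha y^{-\alpha-1}dy=\kappa s^\alpha,\qquad \kappa=\frac{\Gamma(2-\alpha)}{\alpha-1}.
\]

Let $\bar L=\sup_{0\le u\le1}L(u)$. By \cite[Section VII.1]{B96}, the first passage times of $L$ form a stable subordinator, so $\bar L$ has a continuous law. By the same reference, the supremum of $L$ up to an independent unit exponential time $\mathbf e$ is exponential with mean $\kappa^{1/\alpha}$. That supremum has the law of $\mathbf e^{1/\alpha}\bar L$, and therefore
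\begin{equation}\label{moments}
\E[\bar L^r]=\kappa^{r/\alpha}\,\frac{\Gamma(1+r)}{\Gamma(1+r/\alpha)},\qquad r>0 .
\end{equation}
Finally, time reversal and scaling show that, for $0<s\le u$,
\begin{equation}\label{reversal}
\sup_{u-s\le v\le u}\big(L(u)-L(v)\big)\ \stackrel{d}{=}\ s^{1/\alpha}\bar L .
\end{equation}

\medskip\noindent{\bf Step 2: the effect of one large batch.} Start from $Q(0)=z+be_1$, with $z$ fixed. Let $x\to\infty$, $b/\nu\to y>0$, and $t/\nu\to u>0$, where $u/y\notin\{u_1,u_2\}$. We claim that
\begin{equation}\label{cond}
\P(Q_2(t)>x)\to g(u,y):=\begin{cases}\P\big((u-u_1y)^{1/\alpha}\bar L>1\big),&u_1y<u<u_2y,\\0,&\text{otherwise.}\end{cases}
\end{equation}

\emph{Case 1: $u<u_1y$.} By Lemma \ref{lem:T}, $T>t$ with probability tending to one. In that event $Q_2(t)\le z_2+\hat Q_2(t)$ by Lemma \ref{lem:path}(b), and the right side is tight.

\emph{Case 2: $u>u_2y$.} Let $k=\lfloor\sqrt{x\nu}\rfloor$, so that $x=o(k)$ and $k=o(\nu)$. For large $x$ we have $q^1((t-k)/b)=0$. By \eqref{response} and \eqref{Ftail},
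\[
\P(\|Q(t-k)\|>\rho k)\le C\nu\Psi(ck)\to0 .
\]
If $\|Q(t-k)\|\le\rho k$, then Lemma \ref{lem:sens} and \eqref{fluid} give $Q_2(t)\le C_0(1+F(t-k,t))$. This bound exceeds $x$ with probability at most $Ck\Psi(cx)=O(k/\nu)$, which tends to zero.

\emph{Case 3: $u_1y<u<u_2y$.} By Lemma \ref{lem:T}, with probability tending to one, $T<t$ and $Q_1>0$ throughout $[0,t]$. By Lemma \ref{lem:path}(c,d), $J(s)$ is tight along any deterministic times $s$ for which $s/\nu$ has a limit greater than $u_1y$. In particular, $(3Q_2(t)-Y(t))/x\to0$ in probability.

For an upper bound, apply Lemma \ref{lem:path}(a) from the last slot in $[T,t)$ with $I_2=1$, or from $T$ if there is none. Since $Y(T)\ge0$, on $\{T<t\}$ we have
\[
Y(t)\le2+Y(T)+\max_{T\le s\le t}\sum_{\tau=s}^{t-1}X(\tau).
\]
Lemma \ref{lem:path}(b,c) gives $Y(T)\le3z_2+3\hat Q_2(T)+2+\hat Q_3(T)$. By \eqref{lindley} and Kolmogorov's inequality, $\max_{s\le t}\hat Q_i(s)/\sqrt\nu$ is tight for $i=2,3$. Hence $Y(T)/x\to0$ in probability. Also $T/\nu\to u_1y$ in probability. Since $L$ is almost surely continuous at fixed times, Step 1 yields, for every small $\epsilon>0$,
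\[
\limsup\P(Q_2(t)>x)\le\P\Big(\sup_{u_1y-\epsilon\le v\le u}\big(L(u)-L(v)\big)\ge1\Big).
\]

For a lower bound, take a finite set $V\subset(u_1y,u)$, and let $s=\lfloor v\nu\rfloor$ with $v\in V$. When $Q_1>0$ on $[0,t]$, Lemma \ref{lem:path}(a) gives
\[
Y(t)\ge Y(s)+\sum_{\tau=s}^{t-1}X(\tau)\ge-J(s)+\sum_{\tau=s}^{t-1}X(\tau).
\]
Since $J(s)$ is tight,
\[
\liminf\P(Q_2(t)>x)\ge\P\Big(\max_{v\in V}\big(L(u)-L(v)\big)>1\Big).
\]
Let $\epsilon\downarrow0$, and let $V$ increase to a dense subset of $(u_1y,u)$. Right continuity of $L$, the identity \eqref{reversal}, and continuity of the law of $\bar L$ give \eqref{cond}.

\medskip\noindent{\bf Step 3: averaging over the time and size of the batch.} Return to the stationary process. For fixed $\epsilon,\Lambda>0$, let
\[
B=\{A_1(-j)>\epsilon\nu\text{ for some }1\le j\le\Lambda\nu\}.
\]
By Bonferroni's inequalities, $\P(Q_2(0)>x,\,B)$ differs from
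\[
\sum_{1\le j\le\Lambda\nu}\P\big(Q_2(0)>x,\ A_1(-j)>\epsilon\nu\big)
\]
by at most $(\Lambda\nu\Psi(\epsilon\nu))^2=o(w)$.

By \eqref{split}, this sum equals $\lfloor\Lambda\nu\rfloor\Psi(\epsilon\nu)$ times an average of the probabilities in \eqref{cond}. The average is over independent $z$, $t$, and $b$. Here $z$ has the fixed law of $Z_j$, $t$ is uniform on $\{0,\dots,\lfloor\Lambda\nu\rfloor-1\}$, and $b$ has the law of $A_1$ given $A_1>\epsilon\nu$. The pair $(t/\nu,b/\nu)$ converges in distribution to the density $\Lambda^{-1}\epsilon^\alpha\alpha y^{-\alpha-1}$ on $(0,\Lambda)\times(\epsilon,\infty)$. The lines $u=u_1y$ and $u=u_2y$ have zero mass under this density. Skorokhod representation, \eqref{cond}, and bounded convergence give
\begin{equation}\label{mainterm}
\frac{\P(Q_2(0)>x,\,B)}{w}\to\int_\epsilon^\infty\!\int_0^\Lambda g(u,y)\,du\ \alpha y^{-\alpha-1}dy .
\end{equation}

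\medskip\noindent{\bf Step 4: the remaining sample paths.} Apply Lemma \ref{lem:key} with $m=2$ and $H=\{1\}$. We divide $\{Q_2(0)>x\}\setminus B$ into three parts. The estimates below hold for large $x$, with constants that do not depend on $\epsilon$ or $\Lambda$.

First, suppose that $B_{N,1}$ does not occur. Part (a) of the lemma gives $N>x/\rho$. By part (c) and the third moment assumption, the probability is at most
\[
\sum_{n\in\D,\ n>x/\rho}\big(Cn^{-2}+n\P(A_2>\theta n)+n\P(A_3>\theta n)\big)=O(x^{-2})=o(w).
\]

Second, suppose that $B_{N,1}$ occurs and $N>\Lambda\nu$. The probability is at most
\[
\sum_{n\in\D,\ n>\Lambda\nu}n\Psi(\theta n)\le C\Lambda\nu\,\Psi(\Lambda\nu)\sim C\Lambda^{1-\alpha}w .
\]

Third, suppose that $B_{N,1}$ occurs and $N\le\Lambda\nu$. Since $B$ does not occur, $\theta N<\epsilon\nu$. By part (b) of the lemma and \eqref{Ftail}, the probability is at most
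\[
\frac C\nu\sum_{n\in\D,\ \theta n<\epsilon\nu}n^2\Psi(\theta n)\le\frac C\nu(\epsilon\nu)^2\Psi(\epsilon\nu)\sim C\epsilon^{2-\alpha}w .
\]

\medskip\noindent{\bf Step 5: the constant.} Combine \eqref{mainterm} with Step 4, and let $\epsilon\downarrow0$ and $\Lambda\uparrow\infty$. Substituting $s=u-u_1y$ and using Fubini's theorem,
\begin{align*}
\lim_{x\to\infty}\frac{\P(Q_2>x)}w
&=\int_0^\infty\!\int_0^{\ell y}\P(s^{1/\alpha}\bar L>1)\,ds\ \alpha y^{-\alpha-1}dy\\
&=\ell^\alpha\int_0^\infty s^{-\alpha}\,\P(s>\bar L^{-\alpha})\,ds
=\frac{\ell^\alpha}{\alpha-1}\,\E\big[\bar L^{\alpha(\alpha-1)}\big].
\end{align*}
Formula \eqref{moments} with $r=\alpha(\alpha-1)$ completes the proof.
\end{proof}

\section{Discussion}

Theorem \ref{th:main} decides the delay stability of queue 2 at every point of the stability region and for all arrival distributions. Away from the plane $\delta=0$, only the rates and the finiteness of the variances matter. On that plane, the answer depends on how the size of a large batch combines with the fluctuations that build up while it drains. The golden ratio arises from this combination: under a $p$th moment assumption, the area generated by a batch of size $b$ is at most of order $b^{1+1/p}$, and $1+1/p\le p$ exactly when $p\ge\varphi$.

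For general networks, our characterization requires finite moments of order $\varphi$. Without them, Proposition \ref{pr:up} still gives a sufficient condition. That condition is necessary in the three-queue system at $\delta=0$, but Proposition \ref{pr:sub} shows that it is not necessary in every network. We leave open the characterization of delay stability at given rates for general networks with heavier tails, where the multiple jumps studied in \cite{ST23} may interact with the fluctuations studied here. We also do not address arrivals that are dependent across queues or over time.

\end{document}
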